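# A Square-Root Law for Testing Hypotheses in Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multisite trial is planned around one effect size, but it is analyzed top-down because its effects may be uneven. Bowers, Kim and Chen (2026) turn the planning value into an *error load* that sets the testing level at each depth of a tree. We ask how much that value can reduce the multiplicity correction when the effects may fall anywhere. We study pooled normal scores on a regular tree with $n$ blocks and nonnegative effects. If the planning value is a ceiling on every block, an error-load schedule whose assumptions hold is no more powerful than Bonferroni at any block. If it bounds the overall effect, a square-root law holds. With root mean $M$ and cutoff $z$, the worst-case load has order $\min\{n,M\sqrt n/z\}$. We determine the worst-case family-wise error rate (FWER) up to constants, uniformly in depth, and find its exact limit at the block level. It follows that the Bonferroni divisor can be capped at $Z\sqrt n$, where $Z$ is the observed overall statistic. This rule needs no planning value, has FWER at most $\alpha+o(1)$, and can halve the sample size needed to detect a block.

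## 1. What is a planning effect size worth?

Suppose an evaluator designs a trial of a college advising program to detect an average effect of 0.2 standard deviations. She intends to test the overall null, then each college, then each cohort, and finally each block, abandoning a branch when its test fails to reject. She hopes to pay for fewer tests than there are blocks, since small groups have little power and most will never be examined.

Bowers, Kim and Chen (2026), hereafter BKC, make this hope precise. They compute power at each depth from the planning value and use it to predict how many nodes will be tested. That prediction is the error load. Their bounds require that true power never exceed planned power, so the planning value acts as a ceiling throughout the tree. But the evaluator's 0.2 was an average. If the program works in only a quarter of the blocks, its effect there is 0.8. So which arrangement of a given overall effect is the most dangerous, and how much protection from power decay survives it?

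This paper makes three contributions. First, we show that a ceiling does not help to find blocks. BKC's correction notice reports that their block-level advantage over the Hommel procedure may reverse on recomputation. In our model their assumptions rule out any such advantage in power. Second, we solve the worst-case problem for a given overall effect. Power decay removes exactly half of the exponent in the number of tests, and we find the constant. Third, we use this law to let the overall test set the schedule. The positive results do not assume that a test stays valid after conditioning on its ancestors, the condition BKC leave open.

Two lines of earlier work are close to ours. The first divides $\alpha$ among the nodes and allows arbitrary dependence. Meinshausen (2008) and Ehm, Kornmeier and Heinrich (2010) split the level down the tree, which leaves $\alpha/n$ for each block. Goeman and Finos (2012) recycle the level of rejected branches.[^1] The second lets the data focus the testing and protects the $p$-values from that choice. It does so by conditioning on an aggregate test (Heller et al. 2018), masking the $p$-values (Duan, Ramdas and Wasserman 2020), or requiring validity given a screen (Yu and Guo 2026). We keep ordinary $p$-values and use the fact that pooled statistics share one total. We know of no earlier result that bounds the multiplicity of a tree by its overall effect.

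Section 2 gives the model. Sections 3 and 4 treat the two readings of the planning value, and Section 5 gives the capped rule. The longer proofs are in the appendices.

[^1]: Renaux and Bühlmann (2021) also recycle the level of nodes that are *not* rejected. We do not use that rule as a benchmark. On a binary tree of depth $L$ with one very large effect, it tests a new independent null sibling at level $\alpha/2$ at each depth until it errs. Its FWER in our model therefore approaches $1-(1-\alpha/2)^L$.

## 2. Testing Pooled Statistics on a Tree

### 2.1 The procedure and its error load

The $n=k^L$ blocks are the leaves of a regular $k$-ary tree, with $k\ge2$. We put the root at depth 0, so depth $\ell$ has $n_\ell=k^\ell$ nodes. A node at depth $\ell$ has *height* $L-\ell$. We identify a node with its set of blocks and write $\bar\Phi=1-\Phi$ for the normal tail.

**Condition 1 (Pooled normal scores).** The block scores $X_b\sim N(\mu_b,1)$ are independent. Node $v$ uses the statistic
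$$Z_v=|v|^{-1/2}\sum_{b\in v}X_b=\mu_v+\xi_v,\qquad \mu_v=\mathbb E Z_v .$$

**Condition 2 (No harm).** Every $\mu_b\ge0$. A node is *null* if all its blocks have $\mu_b=0$.

A *schedule* is a nonrandom list of levels $\alpha_0,\dots,\alpha_L$, with cutoffs $z_\ell=\bar\Phi^{-1}(\alpha_\ell)$. A node is *reached* if all its proper ancestors are rejected. A reached node $v$ at depth $\ell$ is *rejected* if $Z_v\ge z_\ell$.

The error load $G_\ell(\mu)$ is the expected number of nodes reached at depth $\ell$. BKC estimate it by $\hat G_\ell=n_\ell\prod_{j<\ell}\hat\theta_j$, where $\hat\theta_j$ is the planned power at depth $j$.

Following BKC, call a null node a *boundary null* if it has no null parent. Any false rejection entails rejecting a boundary null. These nodes are disjoint, so their shares $1/n_\ell$ of the blocks sum to at most one. This gives Meinshausen's bound:
$$\mathbb P(\text{a false rejection at depth}\le m)\le\max_{\ell\le m}\alpha_\ell n_\ell .\tag{1}$$

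### 2.2 Two readings of the planning value

A ceiling on every block and a bound on the overall effect define the classes
$$\mathcal C(\Delta)=[0,\Delta]^n,\qquad \mathcal S(M)=\{\mu\ge0:\ \mu_{\rm root}\le M\}.$$
A balanced trial with $N$ units and average standardized effect $d$ has $\mu_{\rm root}=d\sqrt N/2$. Table 1 previews the results.

**Table 1.** The number of tests for which the blocks must pay.

| Information used | Number of tests | Result |
|---|---|---|
| A ceiling on every block | order $n$ | Proposition 1, Theorem 1(a) |
| Overall effect at most $M$ | order $\min\{n,M\sqrt n/z_L\}$ | Theorems 2 and 3 |
| Observed overall statistic $Z$ | at most $Z\sqrt n$, asymptotically | Theorem 4 |

## 3. A ceiling on every block does not beat Bonferroni

All three of BKC's static regimes satisfy $\alpha_L\hat G_L\le\alpha$. Their assumptions, conditional validity and conservative power estimates, bound the probability of rejecting a null block by $\alpha_L\hat G_L/n$. That bound also limits power.

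**Proposition 1 (Bonferroni dominates the error-load schedules).** *Let $\alpha_L\hat G_L\le\alpha$, and let $\mu^{(b)}$ be $\mu$ with entry $b$ set to zero. Suppose block $b$ is rejected under $\mu^{(b)}$ with probability at most $\alpha_L\hat G_L/n$. Then*
$$\mathbb P_\mu(b\text{ is rejected})\le\mathbb P_\mu\{X_b\ge\bar\Phi^{-1}(\alpha/n)\}.$$

*Proof.* The case $\mu_b=0$ is immediate. Otherwise, rejecting $b$ is a test of $\mu^{(b)}$ against $\mu$ with size at most $\alpha/n$. The likelihood ratio is an increasing function of $X_b$, so the Neyman–Pearson lemma gives the claim. ∎

Hommel's (1988) procedure rejects everything Bonferroni does, so it dominates as well. One might hope that exact calibration would do better than the error-load bound. Part (a) of the next theorem shows that it cannot, to first order. Part (b) is used in Section 5.

**Theorem 1 (Limits on every schedule).** *Fix any schedule and $\delta>0$. Suppose that under some $\mu\in[0,\delta]^n$ some block is rejected with probability $\pi>\alpha$. Assume one of the following.*

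*(a) The FWER is at most $\alpha$ on $\mathcal C(\Delta)$, where $\Delta>\delta$. Put $m=(1-\delta/\Delta)\,n/k$.*

*(b) The FWER is at most $\alpha$ on $\mathcal S(M)$, and $\mu\in\mathcal S(M)$. Put $m=\min\{n,M\sqrt n/\delta\}/k^2$.*

*Then, with $t=\bar\Phi^{-1}((\pi-\alpha)/2)$,*
$$\bar\Phi(\delta+t)\le\frac{4\alpha}{(\pi-\alpha)^2\,m}.$$
*In particular, $\delta\ge\sqrt{2\log m}-O(1)$ as $m\to\infty$ with $\alpha$ and $\pi$ fixed.*

The proof is in Appendix A. Effects that stay any fixed fraction below the ceiling must therefore reach Bonferroni's threshold, $\sqrt{2\log n}-O(1)$, to be detected. The reason is that a group of equal effects has the same pooled mean as a group with slightly larger effects and a few null blocks. Gates that admit the first group admit the second.

## 4. A bound on the overall effect gives a square-root law

A bound on the overall effect makes the nodes compete for a fixed total:
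$$\sum_{v\text{ at depth }\ell}\mu_v=\mu_{\rm root}\sqrt{n_\ell}.\tag{2}$$
A node needs a mean of about $z_\ell$ to be rejected reliably. The number of such nodes that the total can afford is
$$A_\ell=M\sqrt{n_\ell}/z_\ell .$$
This count alone is not a proof. Nodes with small means are sometimes rejected, and these accidents are dependent, because a large null score raises every statistic above it. We control them under one more condition. Put
$$\rho=k^{-1/2},\qquad \gamma=\frac{1-\rho}{1+\rho},\qquad \bar\alpha_k=\min\{0.05,\ 0.9\,k^{-1/(2\gamma)}\}.$$
We have $\bar\alpha_k=0.05$ for every $k\le100$.

**Condition 3 (Gradual schedule).** $\alpha_0\le\bar\alpha_k$, and $\alpha_{\ell-1}/k\le\alpha_\ell\le\alpha_{\ell-1}$ for all $\ell\ge1$.

The unadjusted procedure and Meinshausen's procedure are the two extremes of this family.

### 4.1 The worst-case load and FWER

Assume $M\ge z_0$, so that the root test has power at least one half at the planned effect. Let $\ell^*$ be the largest depth with $M/\sqrt{n_\ell}\ge z_\ell$. This is the last depth at which an evenly spread effect keeps that much power.

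**Theorem 2 (Square-root law).** *Assume Conditions 1–3 and $M\ge z_0$. Then*
$$\sup_{\mu\in\mathcal S(M)}G_\ell(\mu)\asymp\min\{n_\ell,A_\ell\}\qquad(1\le\ell\le L),$$
$$\sup_{\mu\in\mathcal S(M)}\mathrm{FWER}\asymp\min\Big\{1,\ \max_{\ell\le\ell^*}\alpha_\ell n_\ell+\sum_{\ell>\ell^*}\alpha_\ell A_\ell\Big\}.$$
*Here $\asymp$ means that the ratio lies between two positive constants depending only on $k$.*

The proof is in Appendix B. Down to $\ell^*$, power decay saves at most a constant factor, and the depths do not have to share $\alpha$. Below $\ell^*$, each depth costs $A_\ell$ tests and the costs add. Thus budget weights, which BKC do not need on regular trees, become necessary there. The lower bound for the sum comes from a Cantor-like pattern that alternately spreads and concentrates the effect.

The planning calculation can be wrong by an unbounded factor. Fix $M$, test every node at $\alpha<1/k$, and let the tree grow deeper. Even spreading gives $\hat G_{\ell+1}/\hat G_\ell\to k\alpha<1$, so the planned total load stays bounded. The worst-case load for the same overall effect grows like $\sqrt n$.

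### 4.2 The exact constant at the block level

**Theorem 3 (Exact limit).** *Fix $k$. Let $c_2=2$, and let $c_k=\sqrt k+1$ for $k\ge3$. Put*
$$n^*=\min\{(1-1/k)\,n,\ c_kM\sqrt n/z_L\}.$$
*Take any sequence of trees, schedules and bounds $M$ satisfying Conditions 1–3, with $M/z_0\to\infty$, $\alpha_L\to0$ and $\alpha_Ln^*\to\lambda\in(0,\infty)$. Then*
$$\sup_{\mu\in\mathcal S(M)}\mathbb P_\mu(\text{some null block is rejected})\to1-e^{-\lambda}.$$

The proof is in Appendix C. In the worst case the blocks behave like $n^*$ independent null tests. The constant reflects the reuse of data. A null block with score $z_L$ adds $\rho^hz_L$ to its ancestor at height $h$, so true effects need supply only the remaining $(1-\rho^h)z_L$.

## 5. Application: letting the overall test set the schedule

The parameter in the square-root law is the one that the root statistic estimates. This suggests the following *capped rule*.

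> Test the root at level $\alpha$. If it is rejected with statistic $Z$, test each reached node at depth $\ell$ at level
> $$\frac{\alpha}{\min\{n_\ell,\ Z\sqrt n\}}.$$

On every data set this rule rejects all the nodes that Meinshausen's schedule $\alpha/n_\ell$ rejects.

**Theorem 4 (The capped rule).** *Fix $k$ and $\alpha\le\bar\alpha_k$, and assume Conditions 1 and 2.*

*(a) There is a constant $C$, depending only on $k$, such that for $n\ge16$ and every $\mu\ge0$,*
$$\mathrm{FWER}\le\alpha+C\sqrt{\frac{\log\log n}{\log n}}.$$

*(b) Fix $\epsilon>0$. Suppose all blocks in one subtree of $m\ge\sqrt n$ blocks have effect $\delta=(1+\epsilon)\sqrt{2\log m}$, and the rest are null. Then each affected block is rejected with probability tending to one as $n\to\infty$.*

*(c) If $Z\sqrt n$ is replaced by $Zn^\beta$ with $0\le\beta<1/2$, the worst-case FWER tends to one.*

The proof is in Appendix D. Part (b) concerns effects that fill one subtree, the pattern in BKC's main simulations. Bonferroni's and Meinshausen's procedures need $\delta\ge\sqrt{2\log n}-O(1)$ there. Since $\delta^2$ is proportional to the number of units per block, the capped rule needs asymptotically the fraction $\log m/\log n$ of their sample size. When $m=\sqrt n$, that fraction is one half.

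No fixed schedule does better to first order, even if it is told the overall effect $M=m\delta/\sqrt n$ and need be valid only on $\mathcal S(M)$. Theorem 1(b) forces $\delta\ge\sqrt{2\log m}-O(1)$ for such a schedule. More generally, it forces $\delta\ge\sqrt{\log n}-O(1)$ whenever $M\ge1$. A factor of two is therefore the largest possible saving.

## 6. Limitations

**Size of the tree.** Theorem 2 holds at every size, but we have not optimized its constants. The guarantee of Theorem 4 is asymptotic and converges slowly. We claim no practical gain for a trial with a few dozen blocks, and we treat only regular trees with equal blocks.

**Test statistic.** We use one-sided sums of normal scores. Reaching or rejecting a node under a fixed schedule is increasing in every score. The upper bounds in Theorems 2 and 3 therefore persist for independent scores that are stochastically no larger than $N(\mu_b,1)$. This covers $X_b=\bar\Phi^{-1}(p_b)$ for randomization $p$-values whose power obeys such a bound. The other results use the normal model itself.

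**Effects of both signs.** If effects can cancel, the root no longer measures their total, and Theorem 4(a) does not apply.

**Other procedures.** Theorems 1–3 concern fixed schedules. A method that learns from the data where to spend $\alpha$ may do better.

## 7. Discussion

Testing in order can identify groups of blocks, and nothing here argues against that use. For individual blocks, the value of power decay depends on what is known. A ceiling on each block's effect leaves Bonferroni's threshold in place. A limited overall effect leaves only about $M\sqrt n/z_L$ null blocks that the procedure can be led to reject. In a large tree with no harmful effects, the evaluator need not commit to that limit in advance, because her first test estimates it.

## Appendix A. Limits on Every Schedule

**Intuition.** We plant many null blocks in surroundings at least as favorable as those of the detected block. A large score in any one of them is then likely to cause an error.

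**Lemma 1.** *Let $E_1,\dots,E_r$ be independent events whose probabilities sum to $\lambda>0$. Suppose that, given any one $E_i$, a false rejection has probability at least $p$. Then the FWER $F$ satisfies*
$$p\lambda\le\lambda F+\sqrt{\lambda F}.$$
*Hence $F\ge(p^2/4)\min\{1,\lambda\}$. If $F\le\alpha<p$, then $\lambda\le\alpha/(p-\alpha)^2$.*

*Proof.* Let $W$ count the $E_i$ that occur, and let $I$ indicate a false rejection. Then
$$p\lambda\le\mathbb E(WI)=\lambda F+\mathrm{Cov}(W,I).$$
Now use $\mathrm{Var}\,W\le\lambda$ and $\mathrm{Var}\,I\le F$. The resulting bound is at most $2\sqrt{\lambda F}$ when $\lambda\le1$, and at most $2\lambda\sqrt F$ when $\lambda\ge1$. Both consequences follow by rearranging. ∎

**Proof of Theorem 1.**

*Step 1: Transfer power to null blocks.* Let $b$ be the detected block, and put $g(x)=\mathbb P_\mu(b\text{ is rejected}\mid X_b=x)$. This function is nondecreasing and $\mu_b\le\delta$, so $\pi\le g(\delta+t)+\bar\Phi(t)$. Hence $g(\delta+t)\ge p:=(\pi+\alpha)/2$.

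The function $g$ depends on $\mu$ only through the total effect of the *other* blocks in each ancestor of $b$, and it increases with these totals. Call a null block of a configuration $\nu$ *favored* if its corresponding totals are at least as large at every height. Given that its score exceeds $\delta+t$, a favored block is rejected with probability at least $p$.

If some $\nu$ in the class has at least $m$ favored blocks, Lemma 1 gives $m\bar\Phi(\delta+t)\le\alpha/(p-\alpha)^2$, which is the claim. For $m\le1$ take $\nu=\mu^{(b)}$. Now assume $m>1$.

*Step 2: Case (a).* Let $j$ be the smallest integer with $k^{-j}\le1-\delta/\Delta$. Then $n/k^j>m$. Make one block null in each node of height $j$, and give all other blocks effect $\Delta$. The total around a null block at height $h$ is $(k^h-1)\Delta$ for $h\le j$, and $k^h(1-k^{-j})\Delta$ for $h>j$. Both are at least $(k^h-1)\delta$, so all $n/k^j$ null blocks are favored.

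*Step 3: Case (b).* Let $k^j$ be the largest power of $k$ not exceeding $\min\{n,M\sqrt n/\delta\}$. Inside one node of height $j$, make one block null in each node of height 1. Divide the total $M\sqrt n$ equally among the remaining blocks of that subtree. The total around a planted null block at height $h\ge1$ is
$$M\sqrt n\min\{1,k^{h-j}\}\ge\min\{M\sqrt n,\ k^h\delta\}.$$
No node of that height has a larger total under $\mu$. So $k^{j-1}>m$ blocks are favored. ∎

**Remark (Relationship to prior work).** The Neyman–Pearson step in Proposition 1 is in the spirit of Spjøtvoll (1972). Goeman and Solari (2024) prove a related domination result for procedures that select hypotheses and then condition on the selection.

## Appendix B. The Square-Root Law

**Intuition.** We charge each node to its nearest ancestor with an appreciable mean. Equation (2) limits the number of such ancestors. The gates in between must be opened by noise, and long runs of such openings are rare enough to offset the branching.

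In this appendix $c$ and $C$ denote positive constants depending only on $k$.

### B.1 Setup

The normal hazard rate at $x$ is at least $x$, so Condition 3 gives
$$0\le z_\ell^2-z_{\ell-1}^2\le2\log k.\tag{3}$$
Since $z_0^2\ge2.7$, it follows that $z_\ell/z_{\ell-1}\le k^{1/2.7}\le k^{3/8}$. Therefore
$$A_0\ge1,\qquad k^{1/8}\le A_\ell/A_{\ell-1}\le k^{1/2}.\tag{4}$$
In particular, $A_\ell\ge n_\ell$ exactly when $\ell\le\ell^*$.

We use two published inequalities.

- *Association* (Esary, Proschan and Walkup 1967). Increasing events determined by independent real random variables are nonnegatively correlated.
- *Hypercontractivity* (Nelson 1973). If $\xi,\xi'$ are jointly standard normal with correlation $\rho\ge0$, then $\mathbb E[f(\xi)g(\xi')]\le\|f\|_{1+\rho}\|g\|_{1+\rho}$. The norms are taken under the standard normal law.

### B.2 Runs of noise along a path

**Lemma 2.** *If $u_1,\dots,u_j$ are consecutive nodes on a downward path, then*
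$$\mathbb P(\xi_{u_i}\ge t_i\text{ for all }i)\le\prod_i\bar\Phi(t_i)^\gamma .$$

*Proof.* We have $\mathrm{Cov}(\xi_{u_i},\xi_{u_{i'}})=\rho^{|i-i'|}$, so the sequence is a stationary Gaussian Markov chain. Let $P$ be its transition operator, let $I_i$ be multiplication by the indicator of $[t_i,\infty)$, and put $q_i=\bar\Phi(t_i)$.

Since $1/(1+\rho)-1/2=\gamma/2$, Hölder's inequality gives $\|I_if\|_{1+\rho}\le q_i^{\gamma/2}\|f\|_2$. By hypercontractivity, $I_iPI_{i+1}$ has $L^2$ operator norm at most $(q_iq_{i+1})^{\gamma/2}$. The probability in question is
$$\big\langle I_11,\ (I_1PI_2)\cdots(I_{j-1}PI_j)\,I_j1\big\rangle\le(q_1q_j)^{1/2}\prod_{i<j}(q_iq_{i+1})^{\gamma/2}\le\prod_iq_i^\gamma .\qquad∎$$

### B.3 The upper bounds

By the definition of $\bar\alpha_k$, we can fix $\eta\in(0,1/2]$, depending only on $k$, such that
$$q:=\bar\Phi\big((1-\eta)\bar\Phi^{-1}(\bar\alpha_k)\big)\quad\text{satisfies}\quad\sqrt k\,q^\gamma<1 .$$
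Call a node $u$ at depth $d$ *heavy* if it is the root or $\mu_u\ge\eta z_d$. Otherwise call it *light*. For a non-root node $v$, let $j(v)$ count the nodes strictly between $v$ and its nearest heavy proper ancestor.

**Lemma 3.** *Let $\mu\in\mathcal S(M)$. At most $C(j+1)k^{j/2}A_\ell$ nodes at depth $\ell\ge1$ have $j(v)=j$. Each is reached with probability at most $q^{\gamma j}$. Each null one is rejected with probability at most $C\alpha_\ell q^{\gamma j}$.*

*Proof.*

*Step 1: Count the nodes.* By (2), depth $d=\ell-j-1$ has at most $A_d/\eta$ heavy nodes. This also holds at $d=0$, since $A_0\ge1$. Each has $k^{j+1}$ descendants at depth $\ell$. Moreover $A_d=A_\ell k^{-(j+1)/2}z_\ell/z_d$, and $z_\ell/z_d\le C(j+1)$ by (3).

*Step 2: Reach a node.* Rejecting a light node at depth $d'$ requires its noise to exceed $(1-\eta)z_{d'}$, an event of probability at most $q$. Apply Lemma 2 to the $j$ light ancestors.

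*Step 3: Reject a null node.* Put $J=\lceil8/\gamma\rceil$. If $j<J$, the bound $\alpha_\ell$ suffices. Otherwise consider the ancestor $i$ generations up, for $i\le J$. By (3), its noise event has probability at most
$$e^{-z_{\ell-i}^2/8}\le k^{J/4}e^{-z_\ell^2/8}.$$
Lemma 2 then bounds the probability of reaching $v$ by $Ce^{-z_\ell^2}q^{\gamma(j-J)}$. Finally, $e^{-z_\ell^2}\le C\alpha_\ell$. ∎

The series $\sum_j(j+1)(\sqrt k\,q^\gamma)^j$ converges. Summing over $j$ gives
$$G_\ell(\mu)\le CA_\ell,\qquad \mathbb E(\text{number of false rejections at depth }\ell)\le C\alpha_\ell A_\ell.\tag{5}$$
Also $G_\ell\le n_\ell$. Using (1) for depths up to $\ell^*$ and (5) for the others proves both upper bounds in Theorem 2.

### B.4 The lower bounds

*Step 1: A family of configurations.* Choose integers $0=s_0\le s_1\le\dots\le s_L$ with increments 0 or 1, and give the root total effect $M\sqrt n$. If $s_\ell>s_{\ell-1}$, each non-null node at depth $\ell-1$ divides its total equally among its children. Otherwise it passes its total to one child, and we call step $\ell$ *flat*.

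Depth $\ell$ then has $k^{s_\ell}$ non-null nodes, each with mean $z_\ell A_\ell k^{-s_\ell}$. A flat step creates $(k-1)k^{s_\ell}$ boundary nulls. By association, any depth-$\ell$ node with a non-null parent is reached with probability at least
$$\prod_{d<\ell}\Phi\big(z_d(A_dk^{-s_d}-1)\big).\tag{6}$$
The same bound holds given that the node's own statistic exceeds $z_\ell$. These last events are independent across boundary nulls, so Lemma 1 applies to them.

*Step 2: The load.* Let $k^s$ be the largest power of $k$ not exceeding $\min\{n_\ell,A_\ell\}$. Take $s_d=\max\{0,s-\ell+d\}$ for $d\le\ell$, and continue arbitrarily. By (4),
$$A_dk^{-s_d}\ge\min\{k^{d/8},\ k^{(\ell-d)/2}\}.$$
Hence (6) is at least $\prod_{i\ge0}\Phi(k^{i/8}-1)^2>0$. So $G_\ell\ge ck^s\ge(c/k)\min\{n_\ell,A_\ell\}$.

*Step 3: The maximum.* Put $B=\max_{\ell\le\ell^*}\alpha_\ell n_\ell$. For $1\le\ell\le\ell^*$, take $s_d=d$ for $d<\ell$ and make step $\ell$ flat. Then $A_dk^{-d}\ge k^{(\ell-d)/2}$, so (6) is at least $c$. There are at least $n_\ell/2$ boundary nulls at depth $\ell$, and Lemma 1 gives $\mathrm{FWER}\ge c\min\{1,\alpha_\ell n_\ell\}$. The global null handles $\ell=0$. Thus the worst-case FWER is at least $c\min\{1,B\}$. From now on we may assume $B\le1$ and $\ell^*<L$.

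*Step 4: A configuration for the sum.* Write $T_m=\sum_{\ell^*<\ell\le m}\alpha_\ell A_\ell$. Let $m$ be the first depth with $T_m\ge1$, or $L$ if there is none. Let $k^{s_\ell}$ be the largest power of $k$ not exceeding
$$\min\{n_\ell,\ \max(1,A_\ell/2)\}.$$
By (4), the increments of $s_\ell$ are 0 or 1. Also $A_dk^{-s_d}\ge1$ for all $d$, and $A_dk^{-s_d}\ge2$ for $d\ge8$. We have $\sum_{d<m}\alpha_d\le2B+T_{m-1}\le3$. So for $\ell\le m$, the product (6) is at least
$$2^{-8}\prod_{d<m}(1-\alpha_d)\ge2^{-8}e^{-6}.$$
Let $\lambda$ be the sum of the levels of the boundary nulls at depths up to $m$. Lemma 1 gives $\mathrm{FWER}\ge c\min\{1,\lambda\}$.

*Step 5: Compare $\lambda$ with $T_m$.* Let $\ell^*+3\le\ell\le m$. At depths $\ell-2$ through $\ell$, the minimum in Step 4 equals its second entry, which grows by a factor of at most $k$ over these two steps. So some step $f\in\{\ell-1,\ell\}$ is flat. It contributes at least
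$$\alpha_fk^{s_f}\ge\alpha_\ell A_\ell/(2k^{3/2})$$
to $\lambda$. Each $f$ serves at most two values of $\ell$. The first two terms of $T_m$ are each at most $k^2B$. Therefore
$$T_m\le2k^2B+4k^{3/2}\lambda .$$
Steps 3 and 4 now show that the worst-case FWER is at least $c\min\{1,T_m\}=c\min\{1,T_L\}$. Together with Step 3, this proves Theorem 2. ∎

**Remark (Relationship to prior work).** Counting cells by the mass each must carry is standard in adaptive approximation (Birman and Solomyak 1967). The operator product in Lemma 2 is the usual device for walks confined to a set (Ajtai, Komlós and Szemerédi 1987).

## Appendix C. The Exact Constant

**Proof of Theorem 3.** Write $z=z_L$, so $z\to\infty$. Put
$$\kappa=\max_{h\ge1}\rho^h(1-\rho^h),$$
where $h$ ranges over the integers. The maximum is attained at $h^*=2$ when $k=2$, and at $h^*=1$ when $k\ge3$. In both cases $c_k=(1-1/k)/\kappa$. Fix a small $\epsilon>0$.

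We use one decomposition in both directions. If $b$ is a null block and $u$ is its ancestor at height $h$, then
$$Z_u=\mu_u+\rho^hX_b+W_u,\tag{7}$$
where $W_u$ is centered normal, has variance at most one, and is independent of $X_b$.

*Step 1: Count the supported null blocks.* Call a null block *supported* if its parent is non-null and its ancestor at height $h^*$ has mean at least $(1-\rho^{h^*}-\epsilon)z$. By (2), there are at most $A_L\rho^{h^*}/(1-\rho^{h^*}-\epsilon)$ such ancestors. Each contains at most $(1-1/k)k^{h^*}$ supported blocks, and the whole tree contains at most $(1-1/k)n$. So there are at most $(1+O(\epsilon))n^*$ supported blocks. The probability that any has a score above $z$ is at most $1-e^{-\lambda(1+O(\epsilon))}+o(1)$.

*Step 2: Discard the other null blocks.* An unsupported null block has an ancestor at some height $h\in\{1,h^*\}$ with mean at most $(1-\rho^h-\epsilon)z$. By (3), that ancestor's cutoff is $z-o(1)$. Given $X_b\ge z$, the ratio $X_b/z$ tends to one in probability. By (7), the block is rejected with probability at most $r\alpha_L$, where $r\to0$ uniformly in $\mu$ and $b$.

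By Lemma 3, the expected number of such rejections is at most
$$\alpha_L\min\Big\{rn,\ CA_L\sum_j(j+1)k^{j/2}\min(r,q^{\gamma j})\Big\}.$$
Dominated convergence shows that this is $o(\alpha_Ln^*)=o(1)$. Letting $\epsilon\downarrow0$ gives the upper bound.

*Step 3: Build a least favorable configuration.* Put $x=(\kappa+\epsilon)z$. Let $m$ be the largest multiple of $k$ not exceeding $\min\{n,M\sqrt n/x\}$. Since $n^*\to\infty$, also $m\to\infty$. Order the blocks from left to right. Among the first $m$, give effect $kx$ to one block in each node of height 1. Make all other blocks null. This configuration lies in $\mathcal S(M)$.

Let $U$ be the set of null blocks among the first $(1-\epsilon)m$. Then $|U|=(1+O(\epsilon)+o(1))n^*$.

*Step 4: Check the gates.* Take $b\in U$ and its ancestor $u$ at height $h\ge1$ and depth $d$. If $u$ lies within the first $m$ blocks, then
$$\mu_u=xk^{h/2}\ge(1-\rho^h)z+\epsilon zk^{h/2}.$$
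Otherwise $m<n$, so $mx\ge M\sqrt n/2$ eventually. In this case $u$ contains whole height-1 nodes covering at least $\epsilon m$ of the first $m$ blocks. Hence
$$\mu_u\ge\tfrac\epsilon2M\sqrt{n_d}\ge\tfrac\epsilon2A_0k^{d/8}z_d.$$
Recall that $A_0=M/z_0\to\infty$. By (7), given $X_b\ge z$, the probability that some ancestor misses its cutoff is eventually at most
$$\sum_{h\ge1}\bar\Phi(\epsilon zk^{h/2})+\sum_{d\ge0}\bar\Phi\big(\tfrac\epsilon2A_0k^{d/8}-1\big)\to0 .$$
So the expected number of blocks in $U$ that exceed $z$ but are not rejected tends to zero. A null block is therefore rejected with probability at least $1-(1-\alpha_L)^{|U|}-o(1)$. Letting $\epsilon\downarrow0$ finishes the proof. ∎

## Appendix D. The Capped Rule

**Intuition.** The cap $Z\sqrt n$ exceeds $A_L$ by a factor of about $z_L$. That slack absorbs the error in estimating the overall effect. The comparison with a fixed schedule follows the idea of Berger and Boos (1994).

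**Proof of Theorem 4.**

*Part (a).* Put
$$M=\max\{\mu_{\rm root},z_0\},\qquad K=1+\sqrt{\log\log n},\qquad D=\sqrt n\max\{z_0,M/K\}.$$
Suppose the root is rejected and $Z\sqrt n<D$. Then $z_0\le Z<M/K$. This forces $\mu_{\rm root}=M>Kz_0$ and $\xi_{\rm root}<-(K-1)z_0$. The last event has probability at most $1/\log n$.

Otherwise, every rejection by the capped rule is also made by the fixed schedule $\alpha_\ell=\alpha/\min\{n_\ell,D\}$, which satisfies Condition 3. By (1), the depths with $n_\ell\le D$ contribute at most $\alpha$ to its FWER.

Any remaining depths share the level $\alpha/D\le\alpha/\sqrt n$, so their common cutoff satisfies $z_L\ge c\sqrt{\log n}$. By (5), they contribute at most
$$C\frac\alpha D\sum_{\ell\le L}\frac{M\sqrt{n_\ell}}{z_L}\le\frac{C'\alpha K}{\sqrt{\log n}}.$$
Adding the three terms proves (a).

*Part (b).* Here $\mu_{\rm root}=m\delta/\sqrt n\ge\delta\to\infty$. So with probability tending to one, the root is rejected and $Z\sqrt n\le2m\delta$. On that event every cutoff is at most $\sqrt{2\log(2m\delta/\alpha)}$. For large $n$, this is at most $(1-\epsilon')\delta$ for some fixed $\epsilon'>0$.

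On the path to an affected block, a node at height $h$ inside the subtree has mean $\delta k^{h/2}$. A node at depth $d$ above the subtree has mean at least $\delta k^{d/2}$. The probability that any statistic on the path falls below $(1-\epsilon')\delta$ is at most
$$2\sum_{i\ge0}\bar\Phi\big(\delta(k^{i/2}-1+\epsilon')\big)\to0 .$$

*Part (c).* Fix $\lambda>0$, and take $M=\log n$ and $D=\alpha c_kM\sqrt n/(\lambda\sqrt{\log n})$. The fixed schedule $\alpha/\min\{n_\ell,D\}$ has $z_L\sim\sqrt{\log n}$, so $\alpha_Ln^*\to\lambda$. By Theorem 3, its worst-case FWER on $\mathcal S(M)$ is at least $1-e^{-\lambda}-o(1)$.

Uniformly on $\mathcal S(M)$, we have $Zn^\beta\le D$ with probability tending to one. On that event the modified rule makes every rejection that the fixed schedule makes. Since $\lambda$ is arbitrary, its worst-case FWER tends to one. ∎

## References

Ajtai, M., Komlós, J. and Szemerédi, E. (1987). Deterministic simulation in LOGSPACE. *Proceedings of the 19th ACM Symposium on Theory of Computing*.

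Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association* 89.

Birman, M. Sh. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik* 73.

Bowers, J., Kim, D. and Chen, N. (2026). Detecting where effects occur by testing hypotheses in order. arXiv:2602.21068, with the correction notice of August 2026.

Duan, B., Ramdas, A. and Wasserman, L. (2020). Familywise error rate control by interactive unmasking. arXiv:2002.08545.

Ehm, W., Kornmeier, J. and Heinrich, S. P. (2010). Multiple testing along a tree. *Electronic Journal of Statistics* 4.

Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. *Annals of Mathematical Statistics* 38.

Goeman, J. J. and Finos, L. (2012). The inheritance procedure: multiple testing of tree-structured hypotheses. *Statistical Applications in Genetics and Molecular Biology* 11.

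Goeman, J. J. and Solari, A. (2024). On selection and conditioning in multiple testing and selective inference. *Biometrika* 111.

Heller, R., Chatterjee, N., Krieger, A. and Shi, J. (2018). Post-selection inference following aggregate level hypothesis testing in large-scale genomic data. *Journal of the American Statistical Association* 113.

Hommel, G. (1988). A stagewise rejective multiple test procedure based on a modified Bonferroni test. *Biometrika* 75.

Meinshausen, N. (2008). Hierarchical testing of variable importance. *Biometrika* 95.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis* 12.

Renaux, C. and Bühlmann, P. (2021). Efficient multiple testing adjustment for hierarchical inference. arXiv:2104.15028.

Spjøtvoll, E. (1972). On the optimality of some multiple comparison procedures. *Annals of Mathematical Statistics* 43.

Yu, L. and Guo, W. (2026). Screening-guided multiple testing for strong familywise error control. arXiv:2612.31759.
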